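# A Short Proof of the Local Optimality Guarantees for the Modified K-means Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-means algorithm can stop at a clustering that is not locally optimal. Li, Metel and Takeda (2025) added one step to it and proved that the resulting method, LO-K-means, reaches a continuous or a discrete local optimum after finitely many iterations, for weighted data and any Bregman divergence. In this paper, we give a short, self-contained proof of their theorem under the same assumptions. Termination follows from a single potential that decreases whenever the assignment changes. Local optimality follows from the bias–variance identity, whose remainder is positive when a cluster mean moves and is negligible to first order. The proof needs neither the theory of partial optimal solutions nor continuity of the gradient of the generating function.

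## 1. Introduction

K-means clustering divides a dataset into $K$ groups so that the total dissimilarity between points and their cluster centers is as small as possible. The problem is NP-hard (Aloise et al., 2009), and the usual heuristic for it is the K-means algorithm of Lloyd (1982), which Banerjee et al. (2005) extended to Bregman divergences.

The output of this algorithm is often called a local optimum, but it need not be one. Li et al. (2025) gave a five-point counterexample and proposed a remedy, LO-K-means, which tries to reassign one point whenever the usual iteration stalls. Their main result (their Theorem 4.4) is that the method stops at a local optimum of the continuous relaxation (C-local) or of the discrete problem (D-local), depending on the reassignment rule. Its proof passes through eight auxiliary statements and imports an optimality theorem of Wendell and Hurter (1976). This leads us to ask:

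> *Can the guarantee be obtained directly from the definition of a Bregman divergence?*

It can, through three short statements, all proved here in full.

The closest work is that of Li et al. (2025), whose proof is the only one of the complete theorem that we know. The algorithm, the theorem, and the use of ties to test C-local optimality are theirs. Single-point reassignment goes back to Hartigan (1975). It was studied by Peng and Xia (2005) and Telgarsky and Vattani (2010), carried over to Bregman divergences by Slonim et al. (2013), and extended to two-point moves for the squared Euclidean distance by Lyu et al. (2026). Section 3.2 credits the ingredients of our argument.

**Our contribution**

- We prove termination with one potential: the clustering loss, with the sum of the cluster labels as a tie-breaker. It covers ordinary iterations, empty clusters and the added step together.
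- We derive both directions of the C-local criterion, and the correctness of the D-local test, from one identity. The only analytic facts used are strict convexity and the definition of the gradient.

**Notation** We write $[N]=\{1,\dots,N\}$, and $\operatorname{co}(X)$ for the convex hull of $X$. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries. Pairs of real numbers are ordered lexicographically.

## 2. Preliminaries

### 2.1. Problem Formulation

The data are distinct points $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ with weights $w_n>0$, and the number of clusters is $K<N$. Let $S_2$ be the set of nonnegative $K\times N$ matrices whose columns each sum to one, and let $S_1\subseteq S_2$ consist of those with entries in $\{0,1\}$. For $P\in S_1$, the *label* $\ell_n(P)$ is the index $k$ with $p_{k,n}=1$.

Given a dissimilarity $D$ and centers $C=(c_1,\dots,c_K)$ in a region $R\subseteq\mathbb R^d$, the clustering loss and its minimum over the centers are

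$$
f(P,C)=\sum_{k=1}^K\sum_{n=1}^N p_{k,n}w_nD(x_n,c_k),\qquad F(P)=\min_{C\in R^K}f(P,C).
$$

The K-means problem (P1) is to minimize $F$ over $S_1$, and its relaxation (P2) is to minimize $F$ over $S_2$. The weight and the mean of cluster $k$ are

$$
s_k(P)=\sum_{n}p_{k,n}w_n,\qquad m_k(P)=\frac{1}{s_k(P)}\sum_{n}p_{k,n}w_nx_n .
$$

A cluster with $s_k(P)=0$ is *empty*. It has no mean, and any term multiplied by its weight is read as zero.

### 2.2. Bregman Divergences

**Definition 2.1** (Bregman, 1967). Let $\phi$ be strictly convex on a convex subset of $\mathbb R^d$ and differentiable on the interior $U$ of that subset. Its Bregman divergence is

$$
D(x,c)=\phi(x)-\phi(c)-\langle x-c,\nabla\phi(c)\rangle .
$$

As in Li et al. (2025), we assume $\operatorname{co}(X)\subseteq R\subseteq U$. Strict convexity and the definition of the gradient give, respectively,

$$
D(x,c)\ge 0,\ \text{ with equality only for } x=c, \tag{1}
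$$

$$
D(x,c)=o(\|x-c\|)\ \text{ as } x\to c \text{ with } c \text{ fixed}. \tag{2}
$$

Our main tool is the bias–variance identity, which underlies Proposition 1 of Banerjee et al. (2005). Its proof is included in Appendix A.

**Lemma 2.2.** *For all $P\in S_2$ and $C\in R^K$,*

$$
F(P)=f(P,C)-\sum_{k=1}^K s_k(P)\,D(m_k(P),c_k). \tag{3}
$$

We call $(P,C)$ *centered* if $c_k=m_k(P)$ for every non-empty cluster $k$. By (3), a centered pair satisfies $f(P,C)=F(P)$.

### 2.3. Local Optimality Conditions

**Definition 2.3** (D-local). A centered pair $(P,C)$ with $P\in S_1$ is *D-local* if $F(P)\le F(Q)$ for every $Q\in S_1$ obtained from $P$ by changing one label.

**Definition 2.4** (C-local). A centered pair $(P,C)$ is *C-local* if $F(P)\le F(Q)$ for every $Q\in S_2$ in some neighborhood of $P$.

## 3. K-means Algorithm

Starting from centers $C$, one pass of the K-means algorithm has three steps.

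- **Step 1 (assign).** Give each $x_n$ the smallest label $k$ that minimizes $D(x_n,c_k)$.
- **Step 2 (repair).** While some cluster is empty, move into it a point $x_g$ from a cluster $b$ such that $b$ has at least two points and $x_g\ne c_b$.
- **Step 3 (recenter).** Replace every center by the mean of its cluster.

A repair is always possible. Since $N>K$, some cluster has at least two points, and at most one of them equals its center. Each repair leaves one fewer empty cluster, so Step 2 ends. The pseudocode of Li et al. (2025) displays one repair. As in their complexity analysis, it is applied to every empty cluster, which is necessary for Step 3 to be defined.

### 3.1. Convergence to a Fixed Point

**Definition 3.1.** A centered pair $(P,C)$ with no empty cluster is a *fixed point* if Step 1 applied to $C$ returns $P$.

We measure progress on $S_1$ by the potential

$$
\Psi(P)=\Big(F(P),\ \sum_{n=1}^N\ell_n(P)\Big).
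$$

If a pass fails to lower the loss, it can only move points to smaller labels. This gives the next lemma, proved in Appendix A.

**Lemma 3.2.** *Suppose Steps 1–3 turn a centered pair $(P,C)$, with $P\in S_1$, into $(P',C')$. Then either $\Psi(P')<\Psi(P)$, or $(P',C')=(P,C)$ and this pair is a fixed point.*

### 3.2. Previous Research on Local Optimality

Proving termination by showing that no assignment recurs is classical (Selim and Ismail, 1984), and a secondary potential is a standard way to handle ties. For the squared Euclidean objective viewed as a function of the centers, Cuong et al. (2018) characterize local solutions with distinct centers by conditions that include uniqueness of each point's nearest center. They also use the familiar device of placing the center of an empty cluster on a data point, as we do for Step 2.

Part (ii) of Theorem 4.1 below is the usual first-order argument for a strict minimum at a vertex. For the squared Euclidean distance, the gradient of $F$ behind it is computed by Pokojovy et al. (2026). Identity (3) supplies the corresponding expansion for every Bregman divergence, without differentiating $\nabla\phi$.

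## 4. Locally-Optimal K-means Algorithm

We first determine which fixed points are C-local, and then state the algorithm and the main theorem. Both theorems are proved in Appendix B.

### 4.1. Necessary and Sufficient Conditions for Locally Optimal Solutions

A point $x_n$ is *tied* if more than one index $k$ minimizes $D(x_n,c_k)$. The following is the form of Theorems 4.2 and 4.3 of Li et al. (2025) that the algorithm needs.

**Theorem 4.1.** *A fixed point $(P,C)$ is C-local if and only if no point is tied. More precisely:*

*(i) Moving any fraction $\alpha\in(0,1]$ of a tied point to another of its nearest centers strictly decreases $F$ and empties no cluster.*

*(ii) If no point is tied, then $F(Q)>F(P)$ for all $Q\in S_2\setminus\{P\}$ sufficiently close to $P$.*

For example, the counterexample of Li et al. (2025) has unit weights, the squared Euclidean distance, and clusters $\{-4,-2,0\}$ and $\{1.5,2.5\}$. This is a fixed point with centers $-2$ and $2$. The point $0$ is tied, so the solution is not C-local.

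### 4.2. Modification to the K-means Algorithm

Let $Q$ arise from $P\in S_1$ by moving $x_n$ from its cluster $a$ to a cluster $b\ne a$. The move is scored by the quantity that Li et al. (2025) call $\Delta_1$:

$$
\Delta(n,a,b)=w_n\big(D(x_n,c_b)-D(x_n,c_a)\big)-\sum_{k\in\{a,b\}}s_k(Q)\,D(m_k(Q),c_k). \tag{4}
$$

**Algorithm 1** (LO-K-means; Li et al., 2025). Choose $K$ distinct data points as centers and set $P=0$. Repeat the following iteration until it leaves $P$ unchanged, and then return $(P,C)$.

1. Perform Steps 1–3.
2. **New step.** If Steps 1–3 left $P$ unchanged, make at most one move as follows. Here $a$ denotes the smallest index of a center nearest to $x_n$.
   - **Case 1 (C-LO).** Move the first tied point $x_n$, if there is one, from $a$ to its nearest center of largest index.
   - **Case 2 (D-LO).** For the first pair $(n,b)$ with $b\neq a$ and $\Delta(n,a,b)<0$, if there is one, move $x_n$ from $a$ to $b$.

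   After a move, reset the two affected centers to their cluster means. An emptied cluster would keep its center.

**Theorem 4.2** (Li et al., 2025, Theorem 4.4). *Algorithm 1 stops after finitely many iterations. Its output is C-local in Case 1 and D-local in Case 2.*

The proof also shows that there are at most $K^N+1$ iterations, and that in both cases the output is a strict local minimizer of $F$ on $S_2$.

### 4.3. Method Variants and Comparisons

The proof does not depend on the initial centers or on which admissible move is selected. It therefore also covers the Min-D-LO variant, which selects a move with the most negative $\Delta$.

The table compares the two proofs. Numbers in the middle column refer to Li et al. (2025). Both proofs use (1).

| Task | Original proof | This proof |
|---|---|---|
| Optimal centers and the cost of a move | Proposition 2.2 (cited) and a term-by-term expansion in Lemma 4.1 | Identity (3) |
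| A tie gives descent | Theorem 4.3, using Lemma 4.1 and the center updates of Lemma D.2 | The sum in (3) is positive |
| No ties implies C-local | Proposition D.3 obtains joint optimality in $(P,C)$ from Wendell and Hurter (1976, Corollary 2) and Rockafellar (1970, Corollary 25.5.1); Theorem 4.2 transfers it to $F$ | The sum in (3) is negligible to first order |
| Termination | Proposition B.1, four cases in Lemma D.4, and a second finiteness argument for the new step | $\Psi$ decreases |

### 4.4. Computational Complexity Analysis

For completeness, we verify the per-iteration bound of Li et al. (2025, Theorem 4.5). Suppose one evaluation of $D$ costs $O(\Gamma)$, where $d=O(\Gamma)$, and keep the cluster weights in memory.

Step 1 and the search for a tie each take $NK$ evaluations. Step 2 scans the data fewer than $K$ times, so Steps 2 and 3 cost $O(NKd)$. Each of the $N(K-1)$ scores (4) takes four evaluations and the updated means $(s_kc_k\pm w_nx_n)/(s_k\pm w_n)$, which cost $O(d)$. An iteration therefore costs $O(NK\Gamma)$, as it does in the K-means algorithm.

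## 5. Conclusion

The guarantees of LO-K-means rest on two observations. First, every iteration after the first that changes the assignment lowers the loss, or keeps the loss and lowers the sum of the labels. Second, near a fixed point the gain from recentering is too small to offset a strict preference for the current centers, but it is positive when a tied point moves. Both hold for arbitrary positive weights and every Bregman divergence.

## References

Aloise, D., Deshpande, A., Hansen, P., and Popat, P. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75:245–248, 2009.

Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

Bregman, L. M. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, 7(3):200–217, 1967.

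Cuong, T. H., Yao, J.-C., and Yen, N. D. Qualitative properties of the minimum sum-of-squares clustering problem. arXiv:1810.02057, 2018.

Hartigan, J. A. *Clustering Algorithms*. Wiley, 1975.

Li, M., Metel, M. R., and Takeda, A. Modified K-means algorithm with local optimality guarantees. In *ICML*, 2025. arXiv:2506.06990.

Lloyd, S. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–137, 1982.

Lyu, W., Xiao, X., and Jia, Y. Two-point local optimality in k-means via boundary-point screening. arXiv:2610.06182, 2026.

Peng, J. and Xia, Y. A cutting algorithm for the minimum sum-of-squared error clustering. In *SIAM International Conference on Data Mining*, 2005.

Pokojovy, M., Jobe, J. M., and Lacoste-Julien, S. Lloyd's K-means clustering algorithm is Frank-Wolfe in disguise. In *AISTATS*, 2026. arXiv:2607.25190.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

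Selim, S. Z. and Ismail, M. A. K-means-type algorithms: A generalized convergence theorem and characterization of local optimality. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6(1):81–87, 1984.

Slonim, N., Aharoni, E., and Crammer, K. Hartigan's K-means versus Lloyd's K-means: Is it time for a change? In *IJCAI*, 2013.

Telgarsky, M. and Vattani, A. Hartigan's method: k-means clustering without Voronoi. In *AISTATS*, pp. 820–827, 2010.

Wendell, R. E. and Hurter, A. P. Minimization of a non-separable objective function subject to disjoint constraints. *Operations Research*, 24(4):643–657, 1976.

## A. Proofs in Sections 2 and 3

**Proof of Lemma 2.2.** Choose $M=(m_1,\dots,m_K)\in R^K$ with $m_k=m_k(P)$ for every non-empty cluster. The function $x\mapsto D(x,c_k)-D(x,m_k)$ is affine, because $\phi(x)$ cancels. Its weighted average over a non-empty cluster $k$ is therefore its value at $m_k$, which is $D(m_k,c_k)$. Multiplying by $s_k(P)$ and summing gives

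$$
f(P,C)-f(P,M)=\sum_k s_k(P)\,D(m_k,c_k).
$$

By (1), the right side is nonnegative for every $C$. Hence $f(P,M)=F(P)$, and (3) follows. $\square$

**Proof of Lemma 3.2.** Let $Q$ be the assignment produced by Step 1. Whenever Step 2 moves $x_g$ from $b$ into an empty cluster, place that cluster's center at $x_g$ as well. This does not alter the run, because a one-point cluster never gives up a point and Step 3 overwrites all centers. Each repair now lowers $f$ by $w_gD(x_g,c_b)>0$. Since Step 3 chooses optimal centers and Step 1 chooses optimal labels,

$$
F(P')\le f(Q,C)\le f(P,C)=F(P).
$$

If either inequality is strict, then $\Psi(P')<\Psi(P)$.

Suppose both are equalities. By the first, no repair occurred, so $P'=Q$ and $Q$ has no empty cluster. By the second, $P$ already assigns each point to a nearest center, so $\ell_n(Q)\le\ell_n(P)$ for all $n$. Thus either the sum of the labels drops and $\Psi(P')<\Psi(P)$, or $Q=P$. In the latter case $(P,C)$ is a fixed point, and Step 3 leaves $C$ unchanged. $\square$

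## B. Proofs in Section 4

### B.1. Proof of Theorem 4.1

(i) Let $Q$ result from moving a fraction $\alpha$ of the tied point $x_n$ from its cluster $a$ to $b$. Since $D(x_n,c_a)=D(x_n,c_b)$, we have $f(Q,C)=f(P,C)=F(P)$.

The centers $c_a$ and $c_b$ differ, since otherwise Step 1 would leave the cluster of larger index empty. By (1), $x_n$ then equals neither of them. As $x_n\ne c_a$, cluster $a$ contains another point and stays non-empty. As $x_n\neq c_b$, the added weight shifts the mean of cluster $b$, so $m_b(Q)\ne c_b$. The sum in (3) for $(Q,C)$ is therefore positive, and

$$
F(Q)<f(Q,C)=F(P).
$$

Since $\alpha$ can be arbitrarily small, $(P,C)$ is not C-local.

(ii) Write $\ell_n=\ell_n(P)$. As no point is tied, there is a $\delta>0$ with $w_n\big(D(x_n,c_k)-D(x_n,c_{\ell_n})\big)\ge\delta$ for all $n$ and all $k\ne\ell_n$. For $Q\in S_2$, put

$$
t=\sum_n\sum_{k\ne\ell_n}q_{k,n}=\tfrac12\|Q-P\|_1 .
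$$

The columns of $Q$ sum to one, so

$$
f(Q,C)-F(P)=\sum_n\sum_{k\ne\ell_n}q_{k,n}w_n\big(D(x_n,c_k)-D(x_n,c_{\ell_n})\big)\ge\delta t .
$$

Each $m_k(\cdot)$ is a ratio of linear functions whose denominator is positive at $P$. Hence $\|m_k(Q)-c_k\|=O(t)$ as $Q\to P$, and (2) gives $D(m_k(Q),c_k)=o(t)$. The weights $s_k(Q)$ are bounded, so (3) yields

$$
F(Q)\ge F(P)+\delta t-o(t).
$$

The right side exceeds $F(P)$ for all sufficiently small $t>0$. $\square$

### B.2. Proof of Theorem 4.2

At a fixed point $(P,C)$, every move of the new step strictly lowers $F$. In Case 1 this is Theorem 4.1(i). For Case 2, the first term of (4) equals $f(Q,C)-F(P)$, and only the means of clusters $a$ and $b$ can change. Applying (3) to $(Q,C)$ therefore gives, for every single-point move,

$$
\Delta(n,a,b)=F(Q)-F(P). \tag{5}
$$

Every iteration ends with a centered pair with $P\in S_1$, so Lemma 3.2 applies from the second iteration on. Either Steps 1–3 lower $\Psi$ and the new step is skipped, or the new step is entered at a fixed point. In the latter case it either makes a move, which lowers $\Psi$, or makes none, and the algorithm stops. Since $S_1$ has $K^N$ elements, the algorithm stops within $K^N+1$ iterations, at a fixed point where the new step finds no move.

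In Case 1, no point is then tied, so the output is C-local by Theorem 4.1(ii). In Case 2, all scores are nonnegative, so the output is D-local by (5). It then has no tied point by Theorem 4.1(i), so Theorem 4.1(ii) applies to it as well. $\square$
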